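# Optimal second-order oracle inequalities for Tikhonov, Landweber and related filters in mildly ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the data-driven choice of the regularization parameter in the Gaussian inverse problem $Y=Af+\epsilon\xi$, with $\epsilon$ known. Marteau (2010) proved an oracle inequality for risk hull minimization. We first sharpen it for the same estimator. We then suppose that the singular values are asymptotic to a multiple of $k^{-\beta}$, and consider projections and a class of concave filters with tails of order $k^{-m}$, $m>\beta+1/2$. For $m\neq2\beta+1$, we find the exact order of the smallest worst-case expected gap between the loss of a parameter choice rule and the least loss in the family. For Tikhonov and Landweber regularization with $\beta>1/2$, where the unbiased risk estimate diverges, the optimal relative remainder is $n^{-4\beta/(4\beta+1)}$ when the oracle risk is of order $\epsilon^2n^{2\beta+1}$. It is attained by a stopping rule without tuning constants.

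**Mathematics Subject Classification.** 62G05, 62G20.

*Keywords and phrases.* Inverse problems, oracle inequality, risk hull, ordered process, quadratic functional, lower bound.

## 1. Introduction

Let $A$ be a compact injective operator between Hilbert spaces, with singular values $(b_k)_{k\ge1}$. We observe $Y=Af+\epsilon\xi$, where $\xi$ is a Gaussian white noise and $\epsilon>0$ is known. In the singular bases this reads
$$X_k=\theta_k+\sigma_k\xi_k,\qquad \sigma_k=\epsilon/b_k,\qquad k\ge1,$$
where $\theta\in\ell^2$ collects the coefficients of $f$ and the $\xi_k$ are independent $\mathcal N(0,1)$.

A spectral regularization is a family $\hat\theta_t=(\lambda_k(t)X_k)_k$ indexed by a closed set $T\subset[0,\infty)$. Its loss is $\ell(t)=\|\hat\theta_t-\theta\|^2$ and its risk is
$$R(t)=B(t)+V(t),\qquad B(t)=\sum_k(1-\lambda_k(t))^2\theta_k^2,\qquad V(t)=\sum_k\lambda_k^2(t)\sigma_k^2 .$$
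All our families are *ordered*: each $\lambda_k:T\to[0,1]$ is continuous and non-decreasing, $V$ is finite, and $V(t)\to\infty$ if $T$ is unbounded. We write $R_*=\min_TR$.

A *rule* is a measurable function $\tilde t$ of the data with values in $T$. Its regret is
$$\mathcal R(\theta,\tilde t)=\mathbb E_\theta\Big[\ell(\tilde t)-\inf_{t\in T}\ell(t)\Big].$$
Since $\mathbb E_\theta\ell(\tilde t)\le R_*+\mathcal R(\theta,\tilde t)$, a bound on the regret implies an oracle inequality of the usual kind.

Cavalier and Golubev [6] introduced risk hull minimization (RHM) for projections, and Marteau [15] extended it to other filters. We improve the main result of [15], its Theorem 4.1, in two ways.

- For the RHM estimator itself, we remove the polynomial hypotheses and the restriction on the size of the penalty. For polynomial spectra we also remove the logarithmic dependence on the parameter range.
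- For regular polynomial spectra and the filters of Section 3.1, we determine the optimal order of the regret, except at one value of the tail exponent. This covers ordinary Tikhonov, iterated Tikhonov and Landweber regularization when $\beta>1/2$. For these methods the optimal remainder is smaller, by a power, than a remainder of the form obtained in [15].

Section 2 discusses earlier work. Section 3 constructs the new rule and the hulls that control it. The main results are in Section 4 and the proofs in Section 5. Section 6 contains the maximal inequality used throughout.

## 2. The risk hull principle

### 2.1. The Tikhonov case

The unbiased risk estimation (URE) method minimizes
$$U(t)=\sum_k\big(\lambda_k^2(t)-2\lambda_k(t)\big)(X_k^2-\sigma_k^2)+V(t),$$
whose mean is $R(t)-\|\theta\|^2$. For the Tikhonov filter $\lambda_k(t)=tb_k^2/(1+tb_k^2)$ we have $\lambda_k(t)\sigma_k^2\to t\epsilon^2$, so the series diverges for $t>0$. Golubev [8] pointed out this obstruction. It reflects a real difficulty: a signal at high frequencies can be undetectable and still move the best parameter.

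The same filter has a favourable feature. Its bias $B$ is convex in $t$. When $b_k\sim ck^{-\beta}$ with $\beta>1/2$, its variance behaves like the strictly convex function $t^{1+1/(2\beta)}$. An error in the estimation of $R'$ is then paid for only through its square. Our rates come from the balance between these two effects.

### 2.2. Earlier oracle inequalities

A risk hull is a deterministic function $H$ with $\mathbb E_\theta\sup_t[\ell(t)-H(t)]\le0$. The RHM estimator $\theta^*$ of [15] minimizes $U+(1+\alpha)U_0$, where $U_0\ge0$ is a penalty that dominates the fluctuations of $\sum_k\lambda_k^2\sigma_k^2\xi_k^2$. Suppose that $\alpha>1$, that the polynomial hypotheses of [15] hold, and that
$$\sum_k\lambda_k^2(t)b_k^{-4}\le C_T\sum_k\lambda_k^4(t)b_k^{-4},\qquad t\in T.\tag{2.1}$$
Theorem 4.1 of [15] states that, for small $\gamma>0$,
$$\mathbb E_\theta\|\theta^*-\theta\|^2\le(1+C\gamma)\inf_T\{R+(1+\alpha)U_0\}+C\epsilon^2\gamma^{-1}L_T\,\omega(\gamma^{-2}L_T)+\frac{C\epsilon^2}{\alpha-1}.\tag{2.2}$$
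Here, with $\Delta_0(t)=\sup_k\lambda_k^2(t)\sigma_k^2$,
$$\epsilon^2\omega(x)=\sup\{\Delta_0(t):V(t)\le x\Delta_0(t)\},\qquad L_T=\log^2\frac{\sup_T\Delta_0}{\inf_T\Delta_0}.$$
In the mildly ill-posed examples $\omega(x)$ has order $x^{2\beta}$. If $R_*=\epsilon^2n^{2\beta+1}$, the best $\gamma$ gives a relative remainder $(L_T/n)^{1/2}$, in addition to the penalty.

The square root also appears in Kneip's inequality for direct observations [12] and in the inequality of [5] for finite families. Golubev [8] treats every finite spectrum without $L_T$. His relative remainder decays logarithmically, and his penalty grows with the dimension for the Tikhonov filter. The rules of [2, 13, 14] apply to Tikhonov and Landweber regularization, but their guarantees in the reconstruction norm concern rates of convergence or hold up to multiplicative constants. Bellec and Yang [1] obtain a remainder $O(\epsilon^2)$ for direct observations by averaging estimators. We consider only the choice of one parameter.

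Several ideas below are borrowed. The link between smoothing parameter selection and quadratic functionals is classical in density estimation [9, 10]. Thresholding block energies to estimate such functionals appears in [7], and their estimation in inverse problems is studied in [3]. The random sign priors of Section 5.7 are standard in nonparametric testing [11].

## 3. Risk hulls

### 3.1. Assumptions and construction

We begin with an arbitrary spectrum. An *envelope* is a non-decreasing function $\Delta:T\to[0,\infty)$ such that
$$\sup_k\lambda_k^2(t)\sigma_k^2\le\Delta(t),\qquad\sum_k\lambda_k^2(t)\sigma_k^4\le\Delta(t)V(t).$$
With the convention $\sup\emptyset=0$, put
$$\omega_\Delta(x)=\sup\{\Delta(t):V(t)\le x\Delta(t)\},\qquad\Omega(\gamma)=\frac1\gamma\int_0^\infty\omega_\Delta\Big(\frac{C_0u^2}{\gamma^2}\Big)e^{-u}\,du,$$
where $C_0\ge1$ is an absolute constant fixed in Section 5.1.

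**Theorem 3.1.** *Consider an ordered family with an envelope, and $\gamma\in(0,1]$. For each $\theta$ there are random variables $Z,Z'$ and $W\ge0$, with $\mathbb EZ=0$ and $\mathbb EW\le C\Omega(\gamma)$, such that*
$$|\ell(t)-Z-R(t)|+|U(t)-Z'-R(t)|\le\frac\gamma8R(t)+W\qquad\text{for all }t\in T.$$
*The constant $C$ is absolute.*

The finer results use the following assumptions, in which $\sim$ means that the ratio tends to one.

**(H1)** $b_k\sim c_bk^{-\beta}$, with $c_b,\beta>0$.

**(H2)** $\lambda_k(t)=\varphi(tx_k)$, where $0<x_k\sim c_xk^{-m}$, $c_x>0$ and $m>\beta+1/2$. The function $\varphi:[0,\infty)\to[0,1]$ is concave and $C^2$, with $\varphi(0)=0$, $\varphi'>0$ and $\sup_uu^2|\varphi''(u)|<\infty$. Either $T=[0,\infty)$, or $T=\mathbb N_0$ and $m\ge1$.

The condition $m>\beta+1/2$ is equivalent to the finiteness of $V$. Under these assumptions, constants (including those in $\lesssim$ and $\asymp$) may depend on $(b_k)$, $(x_k)$ and $\varphi$, but never on $\theta$ or $\epsilon$. Set
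$$p=\frac{2\beta+1}m,\qquad q=2\beta+\frac12,\qquad n(\theta)=\Big(1+\frac{R_*}{\epsilon^2}\Big)^{1/(2\beta+1)},$$
and, for $n\ge1$,
$$\delta(n)=\begin{cases}n^{-2m/(4\beta+1)}&\text{if }\beta+\frac12<m<2\beta+\frac12,\\ n^{-1}\log(en)&\text{if }m=2\beta+\frac12,\\ n^{-1}&\text{if }2\beta+\frac12<m<2\beta+1,\\ n^{-1/2}&\text{if }m\ge2\beta+1.\end{cases}\tag{3.1}$$

**Theorem 3.2.** *Assume (H1), (H2), $T=[0,\infty)$ and $m<2\beta+1$. There are random variables $Z$ and $W\ge0$, with $\mathbb EZ=0$ and $\mathbb EW\lesssim\epsilon^2n(\theta)^{2\beta}$, such that*
$$|\ell(t)-Z-R(t)|\le\tfrac12\big(R(t)-R_*\big)+W\qquad\text{for all }t\ge0.$$

Thus $R+\frac12(R-R_*)+C\epsilon^2n(\theta)^{2\beta}$ is a risk hull. To locate its minimum we estimate the derivative $R'=V'-G$, where
$$G(t)=\sum_k\rho_k(t)\theta_k^2,\qquad\rho_k=2(1-\lambda_k)\lambda_k'.$$
For $i\ge0$ let $I_i=\{k:2^i\le k<2^{i+1}\}$ and
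$$s_i=\Big(\sum_{k\in I_i}\sigma_k^4\Big)^{1/2},\qquad\hat E_i=\sum_{k\in I_i}(X_k^2-\sigma_k^2).$$
Block $i$ is *retained* at time $t\ge1$ if
$$s_i\le V(t)\qquad\text{or}\qquad\hat E_i\ge s_i\log^2\big(s_i/V(t)\big).$$
Let $\chi_i(t)$ be the indicator of this event. It is non-decreasing in $t$. Define
$$\hat G(t)=\sum_i\chi_i(t)\sum_{k\in I_i}\rho_k(t)(X_k^2-\sigma_k^2),\qquad\hat t=\inf\{t\ge1:\hat G(t)\le V'(t)\}.\tag{3.2}$$
The proofs show that, almost surely, finitely many blocks are retained at each time and $\hat t<\infty$. When $T=\mathbb N_0$, we round $\hat t$ up.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, let $n=n(\theta)$, $t_*=n^m$ and $\Psi=n^{2\beta+1}\delta(n)$. There are a constant $\eta>0$ and a random variable $M\ge1$, with $\mathbb EM^r\le C_r$ for all $r\ge1$, such that for all $t\ge1$*
$$|\hat G(t)-G(t)|\le\tfrac12|R'(t)|+\epsilon^2M\nu(t),\qquad\nu^2(t)=\Psi\,(t+\Psi^{1/p})^{p-2}(1+t/t_*)^{p-\eta}.$$

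### 3.2. Examples

We assume (H1) in all four examples.

**Example 1** (projections). Here $\lambda_k(t)=\mathbf 1_{\{k\le t\}}$ and $T=\mathbb N_0$. This family does not satisfy (H2). We treat it alongside the others, with the convention $m=\infty$ in (3.1).

**Example 2** (Tikhonov). The filters of [15] correspond to $\varphi(u)=u/(1+u)$ and $x_k=b_k^{2(1+2a)}$. Thus $m=2\beta(1+2a)$, and (H2) holds whenever $V$ is finite. The transitions in (3.1) are at $a=1/(8\beta)$ and $a=1/(4\beta)$. The ordinary method is $a=0$.

**Example 3** (iterated Tikhonov). With $j$ iterations, $\varphi(u)=1-(1+u)^{-j}$, $x_k=b_k^2$ and $m=2\beta$. Assumption (H2) holds for $\beta>1/2$.

**Example 4** (Landweber). If $\|A\|<1$, take $\varphi(u)=1-e^{-u}$, $x_k=-\log(1-b_k^2)$ and $T=\mathbb N_0$. Again $m=2\beta$, and (H2) holds for $\beta>1/2$.

For $m\le2\beta+1/2$ and $t>0$, the left side of (2.1) is infinite. Contrary to the comment following Theorem 4.1 in [15], that theorem therefore does not cover Examples 3 and 4 in infinite dimension, nor Example 2 with $a\le1/(8\beta)$.

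## 4. Oracle efficiency

**Theorem 4.1.** *Assume (H1), and consider projections or a family satisfying (H2). Let $\hat t$ be the rule (3.2) if $m<2\beta+1$, and the smallest minimizer of $U$ otherwise.*

*(i) For all $\epsilon>0$ and $\theta\in\ell^2$,*
$$\mathbb E_\theta\|\hat\theta_{\hat t}-\theta\|^2\le\mathbb E_\theta\inf_{t\in T}\|\hat\theta_t-\theta\|^2+C\,\delta(n(\theta))\,(R_*+\epsilon^2).$$

*(ii) If $m\ne2\beta+1$, there are $c,n_0>0$ such that, for all $\epsilon>0$, all $n\ge n_0$ and every rule $\tilde t$,*
$$\sup_{\|\theta\|^2\le\epsilon^2n^{2\beta+1}}\mathcal R(\theta,\tilde t)\ge c\,\delta(n)\,\epsilon^2n^{2\beta+1}.$$

*(iii) If $m\le2\beta+1/2$, assertion (ii) also holds with $\mathbb E_\theta\ell(\tilde t)-R_*$ in place of $\mathcal R(\theta,\tilde t)$.*

Since $R_*\le R(0)=\|\theta\|^2$, the bounds (i) and (ii) match. For comparison with (2.2), we restate the first regime with a free parameter $\gamma$.

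**Corollary 4.2.** *Assume (H1), (H2) and $m<2\beta+1/2$, and let $\kappa=\frac{(2\beta+1)(4\beta+1)}{2m}-1$. Then*
$$\mathbb E_\theta\|\hat\theta_{\hat t}-\theta\|^2\le(1+\gamma)R_*+C\epsilon^2\gamma^{-\kappa}\qquad\text{for all }\theta\in\ell^2,\ \gamma\in(0,1].$$
*No rule satisfies this statement with a smaller exponent.*

For ordinary Tikhonov, iterated Tikhonov and Landweber regularization,
$$\kappa=2\beta+\frac12+\frac1{4\beta}.$$
The corresponding term in (2.2) has order $\epsilon^2L_T^{2\beta+1}\gamma^{-4\beta-1}$. For $\beta=1$ the exponent falls from $5$ to $11/4$, and both $L_T$ and the penalty disappear.

The next result concerns the estimator of [15], for an arbitrary spectrum.

**Theorem 4.3.** *Consider an ordered family with an envelope. Let $\mathrm{pen}\ge0$ be deterministic and let $t^*$ be a rule minimizing $U+\mathrm{pen}$. For all $\theta\in\ell^2$ and $\gamma\in(0,1]$,*
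$$\mathbb E_\theta\ell(t^*)\le(1+\gamma)\inf_T\{R+\mathrm{pen}\}+C\Omega(\gamma),$$
*with $C$ absolute. If $\mathrm{pen}=0$, then also $\mathcal R(\theta,t^*)\le\gamma R_*+C\Omega(\gamma)$.*

This applies to RHM for every $\alpha\ge-1$. Under (2.1), $\Delta=C_T\Delta_0$ is an envelope and $\omega_\Delta(x)=C_T\epsilon^2\omega(C_Tx)$. If $1\le L_T<\infty$, split the integral defining $\Omega$ at $\sqrt{L_T}$ and use $\Delta(t)\le\gamma^2V(t)+\omega_\Delta(\gamma^{-2})$. This gives
$$\Omega(\gamma)\le\gamma V(t)+2\gamma^{-1}\omega_\Delta(C_0\gamma^{-2}L_T),\qquad t\in T.$$
We recover (2.2), up to a constant inside $\omega$, without the outer factor $L_T$ and without the last term. If $\omega(x)\lesssim1+x^{2\beta}$, then $\Omega(\gamma)\lesssim\epsilon^2\gamma^{-4\beta-1}$ whatever the value of $L_T$.

Our results have the following limits. We prove no lower bound at $m=2\beta+1$. For $m>2\beta+1/2$, optimality is proved only relative to the least loss, not the least risk. The lower bounds concern rules, not arbitrary estimators. Finally, the constants of Theorem 4.1 depend on the spectrum, so it does not address the instability of URE at low signal levels that motivated [6].

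## 5. Proofs

By scaling we take $\epsilon=1$. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable; constants in bounds on such norms may depend on $r$.

### 5.1. Proof of Theorem 3.1

Let $t^\circ$ minimize $R$, and put $Z=\ell(t^\circ)-R(t^\circ)$ and $Z'=U(t^\circ)-R(t^\circ)$. We have
$$\ell-R=\sum_k\lambda_k^2\sigma_k^2(\xi_k^2-1)+2\sum_k(\lambda_k^2-\lambda_k)\sigma_k\theta_k\xi_k,\tag{5.1}$$
$$U+\|\theta\|^2-R=\sum_k(\lambda_k^2-2\lambda_k)\big[\sigma_k^2(\xi_k^2-1)+2\sigma_k\theta_k\xi_k\big].$$
The quantities to be bounded are thus fixed linear combinations of
$$\sum_k[\lambda_k^i(t)-\lambda_k^i(t^\circ)]\sigma_k^2(\xi_k^2-1),\qquad\sum_k[\lambda_k^i(t)-\lambda_k^i(t^\circ)]\sigma_k\theta_k\xi_k,\qquad i=1,2.$$
Lemma 6.1 applies to these processes on each side of $t^\circ$.

Let $t'=t\vee t^\circ$ and $t''=t\wedge t^\circ$. As in [8], we use
$$0\le\lambda_k^i(t')-\lambda_k^i(t'')\le2\lambda_k(t')(1-\lambda_k(t'')).$$
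Both $V(t')$ and $B(t'')$ are at most $R(t)$. Hence each process has $\Sigma^2(t)\le4\Delta(t')R(t)$.

For $j\in\mathbb Z$, let $T_j=\{t:2^{j-1}<\Delta(t\vee t^\circ)\le2^j\}$ and $r_j=\inf_{T_j}R$, ignoring empty sets. The processes vanish outside $\bigcup_jT_j$. By Lemma 6.1(ii) with $z=c\gamma2^{-j}$, the left side in the theorem is bounded on $T_j$ by
$$\frac\gamma{16}R(t)+\frac{C_12^j}\gamma\zeta_j^2,\qquad\text{where }\zeta_j\ge0,\quad\mathbb P(\zeta_j>u)\le Ce^{-2u}.$$
Here $C_1\ge1$ is absolute. Put $u_j^2=\gamma^2r_j/(16C_12^j)$. We may take $W=C_1\gamma^{-1}\sum_j2^j(\zeta_j^2-u_j^2)_+$, and then
$$\mathbb EW\le\frac C\gamma\int_0^\infty\sum_{j:\,u_j<u}2^j\,e^{-u}\,du.$$
If $u_j<u$, some $t\in T_j$ satisfies $V(t')\le R(t)\le32C_1u^2\gamma^{-2}\Delta(t')$. With $C_0=32C_1$, it follows that $2^j\le2\omega_\Delta(C_0u^2/\gamma^2)$. The sum in the integral is therefore at most $4\omega_\Delta(C_0u^2/\gamma^2)$. $\square$

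### 5.2. Consequences of (H1) and (H2)

Concavity gives, for $0\le s<t$,
$$\lambda_k'(t)\lesssim k^{-m}\wedge t^{-1},\qquad\lambda_k(t)-\lambda_k(s)\le\lambda_k(t)\frac{t-s}t,\qquad V(2t)\le4V(t).$$
The functions $\lambda_k'$ and $\rho_k$ are positive and non-increasing. Moreover, $\sup_k\lambda_k^2(t)\sigma_k^2\lesssim(1+t)^{2\beta/m}$, the function $V$ is $C^2$, and $V(t)\asymp t^2$ on $[0,1]$.

We claim that, for some $c_V>0$, as $t\to\infty$,
$$t^{-p}V(t)\to c_V,\qquad t^{1-p}V'(t)\to c_Vp,\qquad t^{2-p}V''(t)\to c_Vp(p-1).\tag{5.2}$$
For $j=0,1,2$, the function $F_j(u)=u^j(\varphi^2)^{(j)}(u)$ satisfies $|F_j(u)|\lesssim1\wedge u^2$. With $k(z)=\lceil zt^{1/m}\rceil$,
$$t^{j-p}V^{(j)}(t)=\int_0^\infty t^{-2\beta/m}\sigma_{k(z)}^2F_j(tx_{k(z)})\,dz\longrightarrow c_b^{-2}\int_0^\infty z^{2\beta}F_j(c_xz^{-m})\,dz,$$
since the integrand is dominated by $C(1+z)^{2\beta-2m}$. The limit is the $j$th derivative at $s=1$ of $c_b^{-2}\int_0^\infty z^{2\beta}\varphi^2(sc_xz^{-m})\,dz=c_Vs^p$. This proves (5.2).

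Since $B$ is non-increasing, we deduce
$$R(\lceil t\rceil)\le R(t)+C(1+t)^{p-1}.\tag{5.3}$$

Now suppose that $m<2\beta+1$, so that $1<p<2$, and take $T=[0,\infty)$. Fix $t_0\ge1$ with $V''(t)\asymp t^{p-2}$ on $[t_0,\infty)$. Let $\tilde V$ equal $V$ on this half-line, and equal the second-order Taylor polynomial of $V$ at $t_0$ on $[0,t_0]$. Then
$$\tilde V''(t)\asymp(1+t)^{p-2},\qquad|\tilde V-V|+|\tilde V'-V'|\lesssim1.$$
From now on $t^\circ$ denotes the minimizer of the convex function $\tilde R=B+\tilde V$. Put $D=\tilde R-\tilde R(t^\circ)$, so that $|D-(R-R_*)|\lesssim1$.

A non-negative differentiable convex function $h$ satisfies
$$h^2(t)-h^2(s)-(h^2)'(s)(t-s)\ge(h(t)-h(s))^2.$$
Apply this to $h=1-\lambda_k$ and use $\tilde R'(t^\circ)(t-t^\circ)\ge0$. We obtain
$$D(t)\ge\sum_k(\lambda_k(t)-\lambda_k(t^\circ))^2\theta_k^2+c(t-t^\circ)^2(1+t\vee t^\circ)^{p-2}.\tag{5.4}$$

Let $n=n(\theta)$ and $t_*=n^m$. Since $V(t^\circ)\le R_*+C$, there is a constant $C_2\ge2t_0$ with $t^\circ\le C_2t_*/2$. For $k>n$, $\lambda_k(t^\circ)$ is then bounded away from one. Together with (5.4) and convexity, this yields
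$$\sum_{k>n}\theta_k^2\lesssim t_*^p,\qquad\text{and}\qquad D(t)\gtrsim t^p,\quad R'(t)\gtrsim t^{p-1}\quad\text{for }t\ge C_2t_*.\tag{5.5}$$

### 5.3. Proof of Theorem 3.2

Take $Z=\ell(t^\circ)-R(t^\circ)$ and use (5.1). Fix $j\ge0$, put $n_j=2^{j/m}n$, and let $t\le2^jC_2t_*$ with $t\ne t^\circ$. Write $d_k=\lambda_k(t)-\lambda_k(t^\circ)$ and $t'=t\vee t^\circ$.

For the quadratic process, concavity and (5.4) give
$$\sum_k[\lambda_k^2(t)-\lambda_k^2(t^\circ)]^2\sigma_k^4\lesssim n_j^{2\beta}\sum_kd_k^2\sigma_k^2\le n_j^{2\beta}\frac{V(t')}{t'^2}(t-t^\circ)^2\lesssim n_j^{2\beta}D(t).$$
For the linear processes, (5.4) gives $\sum_{k\le n_j}d_k^2\sigma_k^2\theta_k^2\lesssim n_j^{2\beta}D(t)$. By (5.5), and since $1+t'\lesssim n_j^m$,
$$\sum_{k>n_j}d_k^2\sigma_k^2\theta_k^2\lesssim(t-t^\circ)^2n_j^{2\beta-2m}t_*^p\le n_j^{2\beta}(t-t^\circ)^2(n_j^m)^{p-2}\lesssim n_j^{2\beta}D(t).$$

By Lemma 6.1(ii), on this range of $t$,
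$$|\ell(t)-Z-R(t)|\le\tfrac14D(t)+Cn_j^{2\beta}\zeta_j^2,\qquad\mathbb P(\zeta_j>u)\le Ce^{-u}.$$
If $j\ge1$ and $t>2^{j-1}C_2t_*$, then $D(t)/4\ge cn_j^{2\beta+1}$. We can therefore take
$$W=C+Cn^{2\beta}\zeta_0^2+\sum_{j\ge1}n_j^{2\beta}(C\zeta_j^2-cn_j)_+.$$
Its mean is at most $Cn^{2\beta}+C\sum_jn_j^{2\beta}e^{-c\sqrt{n_j}}\lesssim n^{2\beta}$. $\square$

### 5.4. Proof of Theorem 3.3

*Step 1: scales.* For $x\ge1$ put
$$n_x=x^{1/m},\qquad N_x=x^{p/q}\ge n_x,\qquad\Phi(x)=x^p\delta(n_x),\qquad v^2(x)=\Phi(x)x^{p-2}.$$
Thus $\Psi=\Phi(t_*)$. Since $n_x^{-1}\le\delta(n_x)\le1$, we have $1\le\Psi\le t_*^p$. In the first three cases of (3.1), $v^2(x)$ equals $N_x^{2(q-m)}$, $\log(en_x)$ and $n_x^{2(q-m)}$ respectively. Consequently
$$\sum_{k\le CN_x}(k\vee n_x)^{-2m}\sigma_k^4\lesssim v^2(x),\qquad N_x^{q-m}\le v(x),\qquad n_x^{2\beta-m}+N_x^{2\beta-m}\lesssim\frac{\Phi(x)}x.\tag{5.6}$$
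For the last term, write $N_x^{2\beta-m}=N_x^{2(q-m)}/N_x^{2\beta+1-m}\le v^2(x)/x^{p-1}$.

Up to a possible logarithm, $\Phi$ is a power with exponent in $(0,p)$. Choose $0<\eta<(p-1)/2$ such that
$$(y/x)^\eta\lesssim\Phi(y)/\Phi(x)\lesssim(y/x)^{p-2\eta},\qquad1\le x\le y.\tag{5.7}$$

*Step 2: decomposition.* Fix $\tau\in\{1,2,4,\dots\}$. Suprema over $t$ will be taken on $[\tau,2\tau]$, where $\rho_k(t)\lesssim(k\vee n_\tau)^{-m}$. Set
$$\tau_+=\tau\vee t_*,\quad N=N_{\tau_+},\quad L=1+\log(\tau_+/\tau),\quad v_+=v(\tau)+v(\tau_+).$$
We have $s_i\asymp2^{iq}$, so
$$h_i:=\log(s_i/V(\tau))=q\log(2^i/N_\tau)+O(1).$$
Call block $i$ *low* if $h_i\le0$, *middle* if $h_i>0$ and $2^i\le N$, and *high* otherwise.

The low blocks are retained throughout $[\tau,2\tau]$, and we merge them into one. There are $O(L)$ middle blocks. For each of them, $h_i\lesssim L$ and, by (5.6), $2^{i(q-m)}\lesssim v_+$. With $E_i=\sum_{I_i}\theta_k^2$, the high blocks satisfy $\sum_{\rm high}E_i\lesssim N^q$ by (5.5); in particular $E_i\lesssim s_i$ for each of them.

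Write
$$\hat G-G=\sum_i\chi_i(Q_i+2P_i)-\sum_i(1-\chi_i)G_i,$$
where
$$Q_i=\sum_{I_i}\rho_k\sigma_k^2(\xi_k^2-1),\qquad P_i=\sum_{I_i}\rho_k\sigma_k\theta_k\xi_k,\qquad G_i=\sum_{I_i}\rho_k\theta_k^2.$$
The variable $\hat E_i-E_i$ is the sum of a sub-exponential variable of scale $s_i$ and a Gaussian variable of variance at most $4s_iE_i$. Hence
$$\mathbb P(|\hat E_i-E_i|\ge y)\le Ce^{-cy/s_i}\qquad\text{for }y\ge E_i/2.\tag{5.8}$$

*Step 3: quadratic terms.* By Lemma 6.1(i) and (5.6), the supremum of the low term is $O(v_+)$ in $L^r$. For any other block, $\|\sup|Q_i|\|_r\lesssim2^{i(q-m)}$. The middle blocks thus contribute $O(Lv_+)$.

A high block can be retained in $[\tau,2\tau]$ only if $h_i\le\log4$ or $\hat E_i\ge s_i(h_i-\log4)^2$. By (5.8), this has probability at most $Ce^{-ch_i^2}$. The Borel–Cantelli lemma shows that finitely many blocks are retained. By the Cauchy–Schwarz inequality and the bound $h_i\ge q\log(2^i/N)-C$,
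$$\sum_{\rm high}\|\sup\chi_i|Q_i|\|_r\lesssim\sum_{\rm high}2^{i(q-m)}e^{-ch_i^2/(2r)}\lesssim N^{q-m}\le v_+.$$

*Step 4: discarded signal.* For a middle block,
$$\sup(1-\chi_i)G_i\lesssim2^{-im}E_i\mathbf 1_{\{\hat E_i<s_ih_i^2\}}.$$
If $E_i\ge2s_ih_i^2$, the event has probability at most $Ce^{-cE_i/s_i}$. In all cases, then, the $L^r$ norm is $O(2^{-im}s_i(1+h_i^2))$. The middle blocks contribute $O(L^3v_+)$ in total. The high blocks contribute at most $CN^{-m}\sum_{\rm high}E_i\lesssim v_+$.

*Step 5: linear terms.* Since $m>\beta$ and $\beta<q/2$, Lemma 6.1(i) gives
$$\sum_{\rm high}\|\sup|P_i|\|_r\lesssim N^{q/2}\sum_{2^i>N}2^{i(\beta-m)}\lesssim N^{q-m}\le v_+.$$
The remaining $O(L)$ processes involve only indices $k\lesssim N$. By (5.6), each of them satisfies
$$\Sigma^2(t)\le G(t)\max_{k\le CN}\rho_k(t)\sigma_k^2\lesssim a_\tau G(t),\qquad a_\tau=\frac{\Phi(\tau)}\tau+\frac{\Phi(\tau_+)}{\tau_+}.$$

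Put $\bar\tau=\tau+\Psi^{1/p}$ and $\Psi_\tau=\Psi(1+\tau/t_*)^{p-\eta}\le\bar\tau^p$. Then $\nu^2(\tau)=\Psi_\tau\bar\tau^{p-2}$ and $g:=\nu(\tau)/(2\bar\tau^{p-1})\le1/2$. Apply Lemma 6.1(ii) with $z=cg/(La_\tau)$. The sum of $2|P_i(t)|$ over these processes is at most
$$gG(t)+L^2a_\tau g^{-1}M',\qquad\|M'\|_r\lesssim1.$$
Moreover, $gG(t)\le\frac12|R'(t)|+gV'(t)\le\frac12|R'(t)|+C\nu(\tau)$.

*Step 6: summation over $\tau$.* We have shown that, on $[\tau,2\tau]$,
$$|\hat G-G|\le\tfrac12|R'|+(C+M_\tau)\nu(\tau),\qquad\|M_\tau\|_r\lesssim L^3(\Theta_\tau^{1/2}+\Theta_\tau),$$
where $M_\tau\ge0$ and
$$\Theta_\tau=\frac1{\Psi_\tau}\sum_{x\in\{\tau,\tau_+\}}\Phi(x)\Big[\frac{\bar\tau}x+\Big(\frac{\bar\tau}x\Big)^{2-p}\Big].$$
If $\tau\ge t_*$, then $\bar\tau\le2\tau$, and (5.7) gives $\Theta_\tau\lesssim(t_*/\tau)^\eta$.

Suppose that $\tau<t_*$, and put $w=\tau/t_*\ge1/t_*$. By (5.7), $\bar\tau/t_*\lesssim w+t_*^{-2\eta/p}\lesssim w^{2\eta/p}$. The term $x=t_*$ is thus bounded by a positive power of $w$. The term $x=\tau$ is at most $2\Psi^{-1}\Phi(\tau)\bar\tau/\tau$. If $\tau\ge\Psi^{1/p}$, this is $O(w^\eta)$. Otherwise it is at most a constant times
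$$\Psi^{-1+1/p}\tau^{p-1-2\eta}\le\Psi^{-2\eta/p}\lesssim t_*^{-2\eta^2/p}\le w^{2\eta^2/p}.$$

Therefore $\Theta_\tau\lesssim\min(\tau/t_*,t_*/\tau)^c$ for some $c>0$, and $\sum_\tau\|M_\tau\|_r\lesssim1$. Since $\nu(t)\asymp\nu(\tau)$ on $[\tau,2\tau]$, the theorem holds with $M=C(1+\sum_\tau M_\tau)$. $\square$

### 5.5. Proof of Theorem 4.3

We may suppose that $\Omega(\gamma)<\infty$. Let $g=\gamma/8$. By Theorem 3.1 and the definition of $t^*$, for every $t\in T$,
$$(1-g)R(t^*)\le(1+g)R(t)+\mathrm{pen}(t)+2W,\qquad\ell(t^*)\le Z+(1+g)R(t^*)+W.$$
Since $(1+g)^2/(1-g)\le1+\gamma/2$, taking expectations gives the first assertion, even with $1+\gamma/2$. The second then follows from $\inf_T\ell\ge Z+(1-g)R_*-W$. $\square$

When $\Omega(\gamma)<\infty$ and $T$ is unbounded, Theorem 3.1 also shows that the continuous process $U$ tends to infinity. Its smallest minimizer therefore exists almost surely.

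### 5.6. Proof of Theorem 4.1(i)

*The case $m\ge2\beta+1$.* Under (H2), $\sum_k\lambda_k^2\sigma_k^4$ is $O(t^2)$ for $t\le1$ and $O(t^{(4\beta+1)/m})$ for $t\ge1$. Hence $C(1+t)^{2\beta/m}$ is an envelope. For projections, take $C(1+t)^{2\beta}$. In both cases $\omega_\Delta(x)\lesssim1+x^{2\beta}$, so
$$\Omega(\gamma)\lesssim\gamma^{-4\beta-1}.\tag{5.9}$$
Apply Theorem 4.3 with $\gamma=n(\theta)^{-1/2}$.

*The case $m<2\beta+1$.* First let $T=[0,\infty)$. For $1\le t<\hat t$ we have $R'(t)<\hat G(t)-G(t)$, so Theorem 3.3 gives $R'(t)\le2M\nu(t)$. For $t\ge C_2t_*$ we have $\nu(t)\lesssim t^{p-1}(t/t_*)^{-\eta/2}$. Comparison with (5.5) shows that
$$\hat t\lesssim M^{2/\eta}t_*.\tag{5.10}$$

At points where $\hat G\le V'$ we similarly get $-R'\le2M\nu$. By continuity of $R'$ and $\nu$, it follows that $-R'(\hat t)\le2M\nu(\hat t)$, and that $|R'(\hat t)|\le2M\nu(\hat t)$ if $\hat t>1$. On $[1,t_0]$ we have $\nu\gtrsim\Psi^{1-1/p}\ge1$, while $R'\le C$ and $|\tilde R'-R'|\le C$. Using (5.10), we obtain in every case
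$$|\tilde R'(\hat t)|\le M_1\Psi^{1/2}\bar t^{\,p/2-1},\qquad\bar t=\hat t+\Psi^{1/p},$$
where $M_1$ is a constant times a fixed power of $M$.

Let $d=|\hat t-t^\circ|$. By (5.4) and convexity,
$$cd^2(\bar t+d)^{p-2}\le D(\hat t)\le d\,|\tilde R'(\hat t)|.$$
If $d\le\bar t$, this gives $D(\hat t)\lesssim|\tilde R'(\hat t)|^2\bar t^{\,2-p}\le M_1^2\Psi$. If $d>\bar t$, it gives
$$D(\hat t)\lesssim|\tilde R'(\hat t)|^{p/(p-1)}\le M_1^{p/(p-1)}\Psi,$$
because $\bar t\ge\Psi^{1/p}$. Hence $\mathbb E[R(\hat t)-R_*]\lesssim\Psi$. By Theorem 3.2,
$$\ell(t)-\inf\ell\le\tfrac32(R(t)-R_*)+2W\qquad\text{for all }t,$$
and $\mathbb EW\lesssim n^{2\beta}\le\Psi$. This proves (i) for $T=[0,\infty)$.

If $T=\mathbb N_0$, then by (5.3) and (5.10) rounding adds at most $Ct_*^{p-1}=Cn^{2\beta+1-m}\le Cn^{2\beta}$ in expectation. Restricting $T$ can only increase $\inf_T\ell$ and $R_*$, and $n^{2\beta+1}\delta(n)$ is increasing in $n$. The result follows. $\square$

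### 5.7. Proof of Theorem 4.1(ii) and (iii) for $m<2\beta+1$

Now $n$ is a large free parameter. It suffices to use signals with $\|\theta\|^2\lesssim n^{2\beta+1}$, since $n$ can then be divided by a constant. Put
$$t_1=n^m,\qquad K=\lceil n\rceil,\qquad N=N_{t_1},\qquad J=[t_1/2,2t_1].$$
Note that $N/n$ is a positive power of $n$. Let $(e_k)$ be the canonical basis of $\ell^2$.

*The signals.* Let $\theta^0=\vartheta e_K$, with $\vartheta^2=V'(t_1)/\rho_K(t_1)\asymp t_1^p$. For this signal, $t^\circ=t_1$. Define
$$v_1^2=\sum_{K<k\le N}k^{-2m}\sigma_k^4\asymp v^2(t_1),\qquad\mu_k^2=\frac{k^{-m}\sigma_k^4}{2v_1},\qquad\theta^w=\theta^0+\sum_{K<k\le N}w_k\mu_ke_k,$$
where the $w_k$ are independent uniform signs. By the Cauchy–Schwarz inequality, $\sum\mu_k^2\lesssim N^q=t_1^p$.

The $\chi^2$ divergence of the mixture of the laws $\mathbb P_{\theta^w}$ from $\mathbb P_{\theta^0}$ is
$$\prod_k\cosh(\mu_k^2/\sigma_k^2)-1\le e^{1/8}-1.$$
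Their total variation distance is thus below $1/4$. We can construct $X\sim\mathbb P_{\theta^0}$ and $(w,X')$, with $X'_k=\theta_k^w+\sigma_k\xi_k'$ and $\xi'$ a white noise independent of $w$, such that $\mathbb P(X=X')\ge3/4$. Let $\ell_0$ be the loss function for $(X,\theta^0)$ and $\ell_1$ the one for $(X',\theta^w)$.

*Three estimates.* First, Theorem 3.2, (5.3) and (5.4) show that, with probability tending to one,
$$\ell_0(t)-\inf_T\ell_0\ge ct_1^p\qquad\text{for all }t\notin J.\tag{5.11}$$

Second, on $\{X=X'\}$,
$$\ell_0'(t)-\ell_1'(t)=2\sum_{K<k\le N}\lambda_k'(t)\mu_k^2+2\sum_{K<k\le N}\lambda_k'(t)\mu_k\sigma_kw_k\xi_k'.$$
For $t\in J$ and $k>K$ we have $\lambda_k'(t)\asymp k^{-m}$, so the first sum has order $v_1$. By Lemma 6.1(i), the supremum over $J$ of the absolute value of the second has mean $O(\sqrt{a_1v_1})$, where $a_1=\max_{K<k\le N}k^{-m}\sigma_k^2$. At least $n$ of the terms in this maximum have order $a_1$, so $a_1\lesssim v_1/\sqrt n$. Outside an event of vanishing probability, $X=X'$ therefore implies
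$$\inf_J(\ell_0'-\ell_1')\ge2c_1v_1.\tag{5.12}$$

Third, $|(\lambda_k^2)''|+|\lambda_k''|\lesssim(k\vee n)^{-2m}$ on $[t_1/4,4t_1]$. For either loss, with $\theta$ the corresponding signal,
$$\mathbb E\sup_{[t_1/4,4t_1]}|\ell_i''|\lesssim\sum_k(k\vee n)^{-2m}(\sigma_k^2+\theta_k^2)\lesssim t_1^{p-2}.$$
By Markov's inequality, both suprema are at most $C_3t_1^{p-2}$ with probability at least $7/8$.

*Conclusion.* For large $n$, these three properties and $X=X'$ hold together with probability at least $1/2$. On this event the rule returns the same value $\tilde t$ in both experiments.

If $\tilde t\notin J$, then (5.11) gives an excess loss of at least $ct_1^p\ge c\Phi(t_1)$. If $\tilde t\in J$, then (5.12) gives $|\ell_i'(\tilde t)|\ge c_1v_1$ for some $i\in\{0,1\}$. Move from $\tilde t$ in the descent direction of $\ell_i$ by
$$h=\lfloor c_1v_1t_1^{2-p}/C_3\rfloor\asymp t_1\sqrt{\delta(n)}.$$
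Here $h\to\infty$ because $m>1/2$, and $h=o(t_1)$. The new point lies in $T\cap[t_1/4,4t_1]$. By Taylor's formula, $\ell_i$ decreases by at least $c_1v_1h/2\asymp\Phi(t_1)$. Thus
$$\mathcal R(\theta^0,\tilde t)+\mathbb E_w\mathcal R(\theta^w,\tilde t)\gtrsim\Phi(t_1)=n^{2\beta+1}\delta(n),$$
which proves (ii).

On the ball in (ii), Theorem 3.2, together with (5.3) when $T=\mathbb N_0$, gives $\mathbb E_\theta\inf_T\ell\ge\min_TR-Cn^{2\beta}$. If $m\le2\beta+1/2$, then $n\delta(n)\to\infty$, and (iii) follows from (ii). $\square$

### 5.8. Proof of Theorem 4.1(ii) for $m>2\beta+1$

Let $K=\lceil n\rceil$. Write $R_\vartheta$ and $\ell_\vartheta$ for the risk and the loss at $\theta=\vartheta e_K$. We first find $\vartheta>0$ and $t',t''\in T$ such that
$$\vartheta^2\asymp n^{2\beta+1},\qquad R_\vartheta(t')\vee R_\vartheta(t'')\le\min_TR_\vartheta+C,\qquad\lambda_K(t'')-\lambda_K(t')\ge2c_2>0.\tag{5.13}$$
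For projections, take $\vartheta^2=V(K)$, $t'=0$ and $t''=K$.

Under (H2) we now have $p<1$. By (5.2), there is $t_2>0$ with $-V''/V'\ge(1-p)/(2t)$ on $[t_2,\infty)$. Suppose that $t\ge t_2$ minimizes $R_\vartheta$ on $[0,\infty)$ and that $tx_K\le1$. The conditions $R_\vartheta'(t)=0$ and $R_\vartheta''(t)\ge0$ give
$$\frac{1-p}{2t}\le-\frac{\rho_K'(t)}{\rho_K(t)}\le Cx_K.$$
Hence, for some $c_3\in(0,1]$, all minimizers lie in $[0,t_2]\cup[c_3/x_K,\infty)$.

The minimum over the first interval minus the minimum over the second is continuous in $\vartheta$, and negative at $\vartheta=0$. It is at least
$$\vartheta^2\big[(1-\varphi(t_2x_K))^2-(1-\varphi(1))^2\big]-V(1/x_K),$$
which is positive at $\vartheta^2=Cn^{2\beta+1}$ for large $C$ and $n$. Choose $\vartheta$ in between at which the difference vanishes. Both intervals then contain a global minimizer, and $\vartheta^2=R_\vartheta(0)\ge V(c_3/x_K)\gtrsim n^{2\beta+1}$. The function $\lambda_K$ is $o(1)$ on $[0,t_2+1]$ and at least $\varphi(c_3)$ on the second interval. This proves (5.13), after rounding up by (5.3) if $T=\mathbb N_0$.

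Apply Theorem 3.1 with $\gamma=n^{-1/2}$, together with (5.9) and Markov's inequality. There is a set $\mathcal A$ of data, with $\mathbb P_{\vartheta e_K}(\mathcal A)\ge1/2$, on which
$$|X_K-\vartheta|\le2\sigma_K,\qquad\ell_\vartheta(t')\vee\ell_\vartheta(t'')\le\inf_T\ell_\vartheta+C_4n^q.$$
On $\mathcal A$ we have $\sigma_KX_K\gtrsim n^q$.

Let $\vartheta_\pm=\vartheta\pm H\sigma_K$, with $H$ a large constant. For fixed data, up to terms independent of $t$,
$$\ell_{\vartheta_\pm}(t)=\ell_\vartheta(t)\mp2H\sigma_KX_K\lambda_K(t).$$
On $\mathcal A$, if $\lambda_K(\tilde t)\le\lambda_K(t'')-c_2$, then
$$\ell_{\vartheta_+}(\tilde t)-\ell_{\vartheta_+}(t'')\ge2Hc_2\sigma_KX_K-C_4n^q\ge n^q.$$
Otherwise $\lambda_K(\tilde t)\ge\lambda_K(t')+c_2$, and in the same way $\ell_{\vartheta_-}(\tilde t)-\ell_{\vartheta_-}(t')\ge n^q$.

On $\mathcal A$, the likelihood ratios of $\vartheta_\pm e_K$ to $\vartheta e_K$ are at least $e^{-2H-H^2/2}$. Therefore
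$$\mathcal R(\vartheta_+e_K,\tilde t)+\mathcal R(\vartheta_-e_K,\tilde t)\gtrsim n^q=n^{2\beta+1}\delta(n).\qquad\square$$

### 5.9. Proof of Corollary 4.2

With $x=1+R_*$, the remainder in Theorem 4.1(i) is $Cx^{\kappa/(\kappa+1)}$. By Young's inequality it is at most $\gamma x+C'\gamma^{-\kappa}$, which proves the bound.

Suppose that some rule satisfies it with an exponent $\kappa'\in[0,\kappa)$. For $x\ge1$, take $\gamma=x^{-1/(\kappa'+1)}$. The excess risk of this rule on the ball $\|\theta\|^2\le x$ is then $O(x^{\kappa'/(\kappa'+1)})$. This contradicts Theorem 4.1(iii) as $x\to\infty$. $\square$

## 6. Ordered processes

The following lemma belongs to the theory developed in [4, 8, 12]. We include a proof of the form that we need.

**Lemma 6.1.** *Let $J\subset\mathbb R$, and let $a_k:J\to\mathbb R$ be continuous functions, each of constant sign. Suppose that the $|a_k|$ are all non-decreasing or all non-increasing, and that $\Sigma^2(t)=\sum_ka_k^2(t)<\infty$. Let $\zeta(t)$ be $\sum_ka_k(t)\xi_k$ or $\sum_ka_k(t)(\xi_k^2-1)$. Then $\zeta$ has a continuous version and, with absolute constants:*

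*(i) $\|\sup_J|\zeta|\|_r\le Cr\sup_J\Sigma$ for all $r\ge1$;*

*(ii) $\mathbb P\big(\sup_J[|\zeta|-z\Sigma^2]>u^2/z\big)\le Ce^{-cu}$ for all $z,u>0$.*

*Proof.* By monotonicity, $\sum_k(a_k(t)-a_k(s))^2\le|\Sigma^2(t)-\Sigma^2(s)|$. Bernstein's inequality then gives
$$\|\zeta(t)\|_r\le Cr\Sigma(t),\qquad\|\zeta(t)-\zeta(s)\|_r\le Cr|\Sigma^2(t)-\Sigma^2(s)|^{1/2}.$$

For (i), first suppose that $J$ is finite, $\sup_J\Sigma=1$ and $r\ge4$. At level $j\ge0$, partition $J$ according to the value of $\lfloor2^j\Sigma^2(t)\rfloor$, and choose one point in each cell. For $j\ge1$, link this point to the one chosen in the parent cell. There are at most $2^j+1$ links at level $j$, so the largest increment along them has $L^r$ norm at most $Cr(2^j+1)^{1/4}2^{-j/2}$. These bounds are summable, and $\zeta$ is constant on cells for large $j$. This proves (i) for finite sets, and then for countable sets by monotone convergence.

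Applied to the tails of the series, this bound shows that a subsequence of the partial sums converges locally uniformly, almost surely. We obtain the continuous version, and (i) in general.

By (i), $\mathbb P(\sup_{\Sigma\le y}|\zeta|>x)\le Ce^{-cx/y}$. Split $J$ into the set $\{\Sigma\le u/z\}$ and the sets $\{2^{j-1}u/z<\Sigma\le2^ju/z\}$, $j\ge1$. On the $j$th of these, the event in (ii) requires $|\zeta|>4^{j-1}u^2/z$. Its probability is therefore at most $C\sum_{j\ge0}e^{-c2^ju}$. This proves (ii) for $u\ge1$, and smaller $u$ are covered by enlarging $C$. $\square$

## References

[1] P.C. Bellec and D. Yang, The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

[2] G. Blanchard, M. Hoffmann and M. Reiß, Optimal adaptation for early stopping in statistical inverse problems. arXiv:1606.07702.

[3] C. Butucea and K. Méziani, Quadratic functional estimation in inverse problems. arXiv:0902.2309.

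[4] Y. Cao and Y. Golubev, On oracle inequalities related to smoothing splines. *Math. Methods Statist.* **15** (2006) 398–414.

[5] L. Cavalier, G.K. Golubev, D. Picard and A.B. Tsybakov, Oracle inequalities for inverse problems. *Ann. Statist.* **30** (2002) 843–874.

[6] L. Cavalier and Y. Golubev, Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34** (2006) 1653–1677.

[7] G. Gayraud and K. Tribouley, Wavelet methods to estimate an integrated quadratic functional: adaptivity and asymptotic law. *Statist. Probab. Lett.* **44** (1999) 109–122.

[8] Y. Golubev, On universal oracle inequalities related to high-dimensional linear models. *Ann. Statist.* **38** (2010) 2751–2780.

[9] P. Hall and I. Johnstone, Empirical functionals and efficient smoothing parameter selection. *J. R. Stat. Soc. B* **54** (1992) 475–530.

[10] P. Hall and J.S. Marron, Lower bounds for bandwidth selection in density estimation. *Probab. Theory Relat. Fields* **90** (1991) 149–173.

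[11] Yu.I. Ingster and I.A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York (2003).

[12] A. Kneip, Ordered linear smoothers. *Ann. Statist.* **22** (1994) 835–866.

[13] H. Li and F. Werner, Empirical risk minimization as parameter choice rule for general linear regularization methods. arXiv:1703.07809.

[14] H. Li and F. Werner, Adaptive minimax optimality in statistical inverse problems via SOLIT – Sharp Optimal Lepskiĭ-Inspired Tuning. arXiv:2304.10356.

[15] C. Marteau, Risk hull method for spectral regularization in linear statistical inverse problems. *ESAIM: PS* **14** (2010) 409–434.
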